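# WIKS is invariant over the null hypothesis up to order $n^{-1+\epsilon}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The WIKS index of Ceregatti, Izbicki and Salasar compares two populations through a weighted posterior expectation of their Kolmogorov distance. Its use as a test rests on the claim that, under Dirichlet process priors, its null distribution hardly depends on the common population. We prove that, for every continuous population, this distribution is within $O(n^{-1+\epsilon})$ of a single law, where $n$ is the smaller sample size and $\epsilon>0$ is arbitrary. The bound is uniform over thresholds, populations, base measures and ratios of sample sizes. It allows nonuniform weights, and the exponent $1$ cannot be improved. One threshold therefore controls the level to this accuracy over the entire null hypothesis, populations with atoms included. We also identify the limit law. It is not Kolmogorov's, and the threshold in the original invariance theorem has asymptotic size above the nominal level.

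**Keywords:** Bayesian nonparametrics, Bayesian bootstrap, Hypothesis testing, Two-sample problem.

## 1. Introduction

Classical rank tests for the two-sample problem are easy to calibrate because their null distribution is the same for all continuous populations. Bayesian nonparametric tests usually lose this property, since the position of the data relative to the prior matters. Tests based on Pólya trees, for instance, have been calibrated by simulation or permutation (Chen and Hanson, 2014; Holmes et al., 2015).

Another approach uses the posterior distribution of the Kolmogorov distance between the populations. Al-Labadi et al. (2014) use its mean under Dirichlet process priors and report numerical robustness to the prior; see also Al-Labadi and Zarepour (2017). Ceregatti et al. (2018) introduce the weighted version, WIKS. Their main theoretical result states that, for the uniform weight and comparable sample sizes, WIKS is asymptotically invariant over the null hypothesis and can be calibrated by a Kolmogorov–Smirnov statistic. They give no rate. The closest quantitative results are the Gaussian couplings of the Dirichlet posterior by Lo (1987) and Ray and van der Vaart (2021), the sharpest of which has error $n^{-1/2}\log n$.

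In this article we prove invariance with error $n^{-1+\epsilon}$, show that this exponent is optimal, and correct the calibration. The prior may move the normalized index by $O(n^{-1/2})$, but the leading part of this displacement is odd and cancels in distribution. A similar cancellation is familiar from symmetric confidence intervals (Hall, 1988).

The main difficulty is that the reference statistic is discrete, so we must prove that its law is smooth down to scale $n^{-1+\epsilon}$. We borrow from Bickel et al. (1986) and Bentkus et al. (1997) the device of bounding a characteristic function by conditioning on most of the observations. Their theorems concern asymptotically normal statistics and assume a Cramér condition. Here the limit is not normal, and a Cramér-type condition has to be proved for a random influence function.

Section 2 recalls the index. Section 3 states the invariance theorem, its sharpness and the limit law. Section 4 treats the level and power of the test, and Section 5 concludes. Appendix A contains the proofs.

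## 2. The nonparametric Bayesian WIKS index

Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_m$ be independent samples from distributions $P_1$ and $P_2$ on $\mathbb R$. We label them so that $n\le m$, and put $N=nm/(n+m)\in[n/2,n]$. Under $H_0:P_1=P_2$, the common distribution function is denoted by $H$ and sampling probabilities by $P_H$. Let
$$d(P_1,P_2)=\sup_x|P_1(-\infty,x]-P_2(-\infty,x]|.$$

**Definition 1** (Ceregatti et al., 2018). For a weight density $w$ on $[0,1]$ with distribution function $W$,
$$\mathrm{WIKS}=E\big[W(d(P_1,P_2))\mid \text{data}\big].$$

We write $\mathrm{WIKS}_0$ for the index in which each posterior is replaced by the Bayesian bootstrap (Rubin, 1981), which puts $\mathrm{Dirichlet}(1,\dots,1)$ weights on the observations. This is a rank statistic. Its null distribution function
$$\Lambda_{n,m}(c)=P_H(\mathrm{WIKS}_0\le c)$$
is therefore the same for all continuous $H$, and can be simulated from uniform samples.

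## 3. Asymptotic properties

We work under two assumptions.

**Assumption 1.** A priori, $P_i\sim DP(K_i,G_i)$ independently, with $0\le K_i\le K$ and arbitrary base distributions $G_1,G_2$. The value $K_i=0$ stands for the Bayesian bootstrap.

**Assumption 2.** The density $w$ is Lipschitz on a neighbourhood of $0$, and $w(0)>0$.

Assumption 2 covers all the weights $W(t)=1-(1-t)^\lambda$, $\lambda>0$. The theory of Ceregatti et al. (2018) takes $\lambda=1$, while their experiments take $\lambda=4$.

**Theorem 1 (Second-order invariance over $H_0$).** *Under Assumptions 1 and 2, for every $\epsilon>0$ there is $C=C(\epsilon,K,W)$ such that the following hold for all $n\le m$.*

*(a) For every continuous $H$,*
$$\sup_c\big|P_H(\mathrm{WIKS}\le c)-\Lambda_{n,m}(c)\big|\le Cn^{-1+\epsilon}.$$

*(b) Every jump of $\Lambda_{n,m}$ is at most $Cn^{-1+\epsilon}$.*

*(c) For every $H$, continuous or not, and every $c$,*
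$$P_H(\mathrm{WIKS}\le c)\ge\Lambda_{n,m}(c)-Cn^{-1+\epsilon}.$$

Thus one table serves for all continuous populations and all priors in Assumption 1. Part (b) has no analogue for the Kolmogorov–Smirnov statistic, which has atoms of order $n^{-1/2}$ when $n=m$.

**Theorem 2 (Sharpness).** *Under Assumption 1, let $W(t)=t$, let $G_1=G_2$ be continuous, and suppose that $|K_1-K_2n/m|\ge a>0$. There are $c_0>0$ and $n_0$, depending only on $a$ and $K$, such that for each $n\ge n_0$ some uniform distributions $H,H'$ satisfy*
$$\sup_c\big|P_H(\mathrm{WIKS}\le c)-P_{H'}(\mathrm{WIKS}\le c)\big|\ge c_0/n .$$

Hence no choice of reference law gives an error $o(1/n)$ in Theorem 1(a). This already fails for two $DP(1,N(0,1))$ priors and $m=2n$.

To describe the limit, let $B,B'$ be independent Brownian bridges, let $\|\cdot\|$ be the supremum norm, and put
$$\Psi(b)=E\|b+B'\|.$$
Let $k_\alpha$ be the $1-\alpha$ quantile of $\|B\|$. Corollaries 1 and 3 of Ceregatti et al. (2018) use as threshold the $1-\alpha$ quantile $z_{n,m}$, under uniform samples, of
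$$Z^{n,m}=\sup_x\Big|\frac1{K+n}\sum_i1\{X_i\le x\}-\frac1{K+m}\sum_j1\{Y_j\le x\}\Big|.$$

**Theorem 3 (Limit law).** *Under Assumptions 1 and 2, if $H$ is continuous and $n\to\infty$, then $\sqrt N\,\mathrm{WIKS}/w(0)$ converges in distribution to $\Psi(B)$. For $W(t)=t$ and $0<\alpha<1$,*
$$\liminf P_H(\mathrm{WIKS}>z_{n,m})\ge P(\Psi(B)>k_\alpha)>\alpha .$$
*For $\alpha\ge1/2$ the rejection probability tends to $1$.*

Those two corollaries assert that the limit is $\alpha$, so they need correction. Their proof discards the posterior spread, which has the same order as $Z^{n,m}$. This remark concerns the arXiv version of their paper; we have not compared the later journal version.

## 4. Level and power function

Let $c_\alpha=\inf\{c:\Lambda_{n,m}(c)\ge1-\alpha\}$, and reject $H_0$ when $\mathrm{WIKS}>c_\alpha$.

**Corollary 1 (Uniform level and consistency).** *Under Assumptions 1 and 2, for $0<\alpha<1$,*
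$$\Big|\sup_H P_H(\mathrm{WIKS}>c_\alpha)-\alpha\Big|\le 2Cn^{-1+\epsilon},$$
*where the supremum is over all distributions. The same bound holds for each continuous $H$ separately. Moreover, there is $C'=C'(\alpha,K,W)$ such that, for any two populations at Kolmogorov distance $\Delta$,*
$$P(\mathrm{WIKS}\le c_\alpha)\le4\exp\big\{-\tfrac12(\sqrt n\,\Delta-C')_+^2\big\}.$$

The test is thus consistent uniformly over alternatives with $\sqrt n\Delta\to\infty$.

Theorem 1 also justifies the calibration used in the experiments of Ceregatti et al. (2018), where WIKS itself is simulated under one continuous population $H_*$. For any threshold independent of the data, the rejection probability under any $H$ exceeds that under $H_*$ by at most $2Cn^{-1+\epsilon}$.

## 5. Conclusions

Under Dirichlet process priors, WIKS is distribution-free to order $n^{-1+\epsilon}$, with the Bayesian bootstrap index as the appropriate reference. A factor $n^\epsilon$ separates the upper and lower bounds, and the lower bound does not cover the balanced case $K_1/n=K_2/m$. The constants are not explicit. The results concern the exact univariate index, so any Monte Carlo error must be accounted for separately.

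## Appendix A: Proofs

### A.1 Notation and standard facts

We may take $n$ large. Constants never depend on $m$, $H$, $G_i$ or the values $K_i\le K$. Unless stated otherwise, $H$ is continuous.

Write $Z\prec a$ if $\|Z\|_{L^p}\le C_{p,\epsilon}n^\epsilon a$ for all $p\ge1$ and $\epsilon>0$. This relation is preserved by products and conditional expectations. An event is *negligible* if its probability decays faster than every power of $n$. If $Z\prec a$, then $\{|Z|>n^\epsilon a\}$ is negligible for every $\epsilon>0$.

For absolutely continuous $f$ vanishing at $0$ and $1$, let $|f|_{\rm CM}^2=\int f'^2$, so that $\|f\|\le|f|_{\rm CM}$. We use the following Gaussian facts (see Bogachev, 1998, for the first three).

* **(G1)** If $\phi_1,\dots,\phi_r$ are orthogonal for $|\cdot|_{\rm CM}$, then $B=B^\perp+\sum a_j\phi_j$, where $B^\perp$ and the $a_j\sim N(0,|\phi_j|_{\rm CM}^{-2})$ are independent.
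* **(G2)** Borell's inequality: $P(B\in A+\{f:|f|_{\rm CM}\le x\})\ge\Phi(\Phi^{-1}(P(B\in A))+x)$.
* **(G3)** We have $P(\|B\|\le1)\ge1/2$. By the Cameron–Martin formula and Anderson's inequality, if $f$ is orthogonal to the $\phi_j$ and $x\ge1$, then $P(\|B^\perp-f\|\le x)\ge\frac12\exp(-|f|_{\rm CM}^2/2)$.
* **(G4)** For fixed $a>0$, outside a negligible event, $\|B\|\ge2n^{-a/4}$ and $|B(s)|\le n^{-a/4}$ whenever $\min(s,1-s)\le n^{-a}$. This follows from $P(\|B\|\le x)\le Ce^{-c/x^2}$ and the reflection principle.

We also use $E\|B\|=\sqrt{\pi/2}\,\log2\in(0.86,1)$.

For independent $U_i$, constants $c_i$ and an interval $J$, symmetrization and the Lévy and Khintchine inequalities give
$$\Big\|\operatorname*{osc}_{s\in J}\sum_ic_i\big(1\{U_i\le s\}-P(U_i\le s)\big)\Big\|_{L^p}\le C_p\Big\|\Big(\sum_ic_i^21\{U_i\in J\}\Big)^{1/2}\Big\|_{L^p}.\tag{1}$$

Write $X_i=H^{-1}(U_i)$ and $Y_j=H^{-1}(U_j')$ with independent uniform variables. The posterior distribution function of $P_i$ can be represented as $(1-V_i)F_i\circ H+V_iQ_i$ (Ray and van der Vaart, 2021, equation (2.1)). Here
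$$F_1(s)=\sum_ip_i1\{U_i\le s\},\qquad F_2(s)=\sum_jp'_j1\{U'_j\le s\},$$
the vectors $p,p'$ are $\mathrm{Dirichlet}(1,\dots,1)$, $V_1\sim\mathrm{Beta}(K_1,n)$, $V_2\sim\mathrm{Beta}(K_2,m)$, and $Q_i$ is the distribution function of a $DP(K_i,G_i)$ draw. These ingredients are independent, and $V_i=0$ if $K_i=0$. Note that $p_i,V_i\prec1/n$.

Define
$$\xi=\sqrt N\big[(1-V_1)F_1\circ H+V_1Q_1-(1-V_2)F_2\circ H-V_2Q_2\big],\qquad W_N(x)=\frac{\sqrt N\,W(x/\sqrt N)}{w(0)}.$$
The normalized index is
$$T=\sqrt N\,\mathrm{WIKS}/w(0)=E[W_N(\|\xi\|)\mid\text{data}].$$
Let $\xi_0,T_0$ be the versions with $V_1=V_2=0$. By Assumption 2,
$$|W_N(x)-W_N(y)-(x-y)|\le Cn^{-1/2}(x+y)|x-y|,\qquad0\le x,y\le n^{1/4}.\tag{2}$$
We apply (2) only to variables that are $\prec1$. The event that they exceed $n^{1/4}$ is negligible, and can be discarded because $W_N\le C\sqrt n$.

### A.2 Coupling and linearization

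**Lemma 1.** *For $0\le k\le n/2$, the variables above can be constructed together with Brownian bridges $B,B'$, not depending on $H$ or the priors, with the following properties. Let $\mathcal D$ be the $\sigma$-field generated by the data and $B$, and let $\zeta=B+B'$.*

1. *$(U_1,\dots,U_k)$ is independent of all the other ingredients, including $B$ and $B'$.*
2. *$(p,p',V_1,V_2,Q_1,Q_2)$ is independent of $\mathcal D$.*
3. *$\mathcal D$, $B'$ and $(p_1,\dots,p_k,V_1,V_2,Q_1,Q_2)$ are independent.*
4. *$\|F_i-\mathrm{id}\|\prec n^{-1/2}$ and $\|\xi-\zeta\circ H\|\prec\sqrt{(k+1)/n}$.*

*Proof.* First consider one uniform sample $U$ of size $n$, with empirical distribution function $\mathbb F$. Komlós et al. (1975) give a bridge $\beta$ with
$$P\big(\|\sqrt n(\mathbb F-\mathrm{id})-\beta\|>(C\log n+x)/\sqrt n\big)\le Ce^{-cx}.$$
The same bound holds for $\max_i|\sqrt n(q_1+\dots+q_i-i/n)-\tilde\beta(i/n)|$, where $q$ is $\mathrm{Dirichlet}(1,\dots,1)$ and $\tilde\beta$ is a suitable bridge (Csörgő and Révész, 1978; Ray and van der Vaart, 2021, Theorem 2).

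Take $(q,\tilde\beta)$ independent of $(U,\beta)$, and give weight $q_i$ to the $i$th order statistic. By exchangeability, the weights are independent of $(U,\beta)$. The weighted distribution function $F$ satisfies
$$\|\sqrt n(F-\mathrm{id})-\beta-Y\|\prec n^{-1/2},\qquad Y=\tilde\beta\circ\mathbb F.$$

We remove the time change by Lévy's dyadic construction. Let $D=[a,b]$ be a dyadic interval with midpoint $c$ and $|D|\ge(\log n)^4/n$. Let $\pi_0,\pi_1$ be the empirical masses of its halves. Define $Z_D$ by
$$Y(c)=\frac{Y(a)+Y(b)}2+\Big(\frac{\pi_0}{\pi_0+\pi_1}-\frac12\Big)(Y(b)-Y(a))+\sqrt{\frac{\pi_0\pi_1}{\pi_0+\pi_1}}\,Z_D.$$
If $\pi_0\pi_1=0$, and for all shorter dyadic intervals, let $Z_D$ be a fresh standard normal variable. Given $(U,\beta)$, the $Z_D$ are independent standard normals by the Markov property of $\tilde\beta$. Hence the recursion
$$\beta'(c)=\tfrac12(\beta'(a)+\beta'(b))+\tfrac12|D|^{1/2}Z_D,\qquad\beta'(0)=\beta'(1)=0,$$
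defines a bridge independent of $(U,\beta)$.

By Bernstein's inequality and Gaussian tails, outside a negligible event all $D$ with $|D|\ge(\log n)^4/n$ satisfy
$$\big|\pi_i-|D|/2\big|\le\sqrt{|D|/n}\,\log n,\qquad|Z_D|\le\log n,\qquad|Y(b)-Y(a)|\le|D|^{1/2}\log n.$$
Comparing the recursions, each of the $O(\log n)$ levels increases the maximal error $|Y-\beta'|$ on the grid by at most $Cn^{-1/2}\log^2n$. Between points of the finest grid, both processes oscillate by at most $Cn^{-1/2}\log^3n$, again outside a negligible event. Since $\|Y\|$ and $\|\beta'\|$ have bounded moments,
$$\|\sqrt n(F-\mathrm{id})-\beta-\beta'\|\prec n^{-1/2}.$$

Apply this independently to $U_{k+1},\dots,U_n$ and to the second sample, obtaining $(F^\circ,\beta_1,\beta_1')$ and $(F_2,\beta_2,\beta'_2)$. Draw $U_1,\dots,U_k$, $(p_1,\dots,p_k)$, $V_i$ and $Q_i$ independently of these. By neutrality of the Dirichlet distribution, we may set
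$$F_1-\mathrm{id}=\sum_{i\le k}p_i(1\{U_i\le\cdot\}-\mathrm{id})+\Big(1-\sum_{i\le k}p_i\Big)(F^\circ-\mathrm{id}).$$
The first term is $\prec\sqrt k/n$ by (1), and $\sum_{i\le k}p_i\prec k/n$. Also $\|\xi-\xi_0\|\le\sqrt N(V_1+V_2)\prec n^{-1/2}$. All claims follow with $B=\sqrt{N/n}\,\beta_1-\sqrt{N/m}\,\beta_2$ and $B'$ defined likewise. ∎

From now on $E^*=E[\,\cdot\mid\mathcal D]$, so that $T=E^*W_N(\|\xi\|)$. Lemma 1 and (2) give
$$T-\Psi(B)\prec n^{-1/2}\qquad\text{when }k=0.\tag{3}$$

Extend a function $z$ on $[0,1]$ to pairs $u=(\varsigma,s)\in\{\pm1\}\times[0,1]$ by $z(u)=\varsigma z(s)$, so that $\|z\|=\sup_uz(u)$. Let $\rho(u,v)^2=E(B'(u)-B'(v))^2\le1$. For times $s,s'$,
$$\rho^2=|s-s'|(1-|s-s'|)\ \text{ for equal signs},\qquad\rho^2\ge s(1-s)+s'(1-s')\ \text{ for opposite signs}.\tag{4}$$

The next lemma quantifies uniqueness of the maximizer (Kim and Pollard, 1990). Ota (2026) studies such bounds for general Gaussian processes. We include a short proof of the version we need.

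**Lemma 2.** *Let $b$ be continuous with $b(0)=b(1)=0$, and let $z=b+B'$. The $\rho$-diameter $R_\delta$ of $\{u:z(u)\ge\|z\|-\delta\}$ satisfies*
$$P(R_\delta\ge x)\le C\delta/x^2,\qquad ER_\delta^2\le C\delta\log(2/\delta)\qquad(0<\delta\le1),$$
*with $C$ absolute. In particular, $z$ has a unique maximizer almost surely.*

*Proof.* Let $B''$ be an independent bridge and $a=2\delta/x$. Then
$$E\|z+aB''\|=E\|b+\sqrt{1+a^2}B'\|\le E\|z\|+a^2/2.$$
Given $B'$, the mean of $\|z+aB''\|$ is at least $\|z\|$. If $R_\delta\ge x$, choose a maximizer $u$ and a $\delta$-maximizer $v$ with $\rho(u,v)\ge x/2$. Using only these two points, the conditional mean is at least $\|z\|+\delta E(Z-1)_+$, with $Z$ standard normal.

Thus $c\delta P(R_\delta\ge x)\le2\delta^2/x^2$. The moment bound follows by integration. Uniqueness follows from (4) on letting $\delta\to0$, because $\|z\|>0$ almost surely. ∎

Let $u^*=(\sigma,\tau)$ be the maximizer of $\zeta$, let $x^*=H^{-1}(\tau)$, and let $\mathcal N_\delta=\{u:\zeta(u)\ge\|\zeta\|-\delta\}$. Lemma 2 applies to $\mathcal N_\delta$ conditionally on $\mathcal D$.

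If functions $y,h$ on $\mathbb R$ satisfy $\|y-\zeta\circ H\|\le\delta/4$ and $\|h\|\le\delta/4$, then
$$\big|\|y+h\|-\|y\|-\sigma h(x^*)\big|\le\sup\{|\varsigma h(x)-\sigma h(x^*)|:(\varsigma,H(x))\in\mathcal N_\delta\}.\tag{5}$$
Indeed, comparison with $(\sigma,x^*)$ shows that both suprema on the left can be restricted to the pairs on the right.

### A.3 Cancellation of the prior

**Lemma 3.** *Uniformly over twice continuously differentiable $f$,*
$$|Ef(T)-Ef(T_0)|\prec(\|f'\|+\|f''\|)/n.$$

*Proof.* Take $k=0$ and
$$h=\sqrt N[V_1(Q_1-H)-V_2(Q_2-H)].$$
Then $\|h\|\prec n^{-1/2}$, $\|\xi-\xi_0-h\|\prec1/n$, and $h$ is independent of $(\mathcal D,B')$.

Let $\delta=n^{-1/2+\epsilon}$. Outside a negligible event, (5) applies with $y=\xi_0$. Its right side is at most
$$2\|h\|1_{\mathcal A}+\sqrt N\sum_{i=1}^2V_i\int1\{H(x)\in\mathcal I\}\,d(Q_i+H)(x),\tag{6}$$
where $\mathcal A$ is the event that $\mathcal N_\delta$ contains both signs, and $\mathcal I$ is the convex hull of the times in $\mathcal N_\delta$.

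On $\mathcal A$ we have $R_\delta^2\ge\tau(1-\tau)$. Since $\zeta/\sqrt2$ is a bridge, (G4) and Lemma 2 give $P(\mathcal A)\le Cn^\epsilon\delta$.

If $s\in\mathcal I$, the maxima of $|\zeta|$ over $[0,s]$ and $[s,1]$ differ by at most $\delta$. By time reversal suppose that $s\le1/2$, and condition on $\zeta|_{[0,s]}$. A bridge from $z$ to $0$ of duration $t\in[1/2,1]$ exceeds $y\ge z_+$ with probability $e^{-2y(y-z)/t}$. Its maximum therefore has density at most $C(1+|z|)$. Applying this to $\pm\zeta/\sqrt2$ gives $P(s\in\mathcal I)\le C\delta$, uniformly in $s$.

By independence, (6) has mean at most $Cn^{-1+2\epsilon}$. With (2), we obtain
$$E|T-T_0-L(B)|\prec1/n,\qquad L(B)=E[\sigma\,\bar h(H^{-1}(\tau))\mid B],$$
where $\bar h=Eh$ and $|L|\le Cn^{-1/2}$. We also have $T-T_0\prec n^{-1/2}$. Taylor's formula and (3) now give
$$\big|Ef(T)-Ef(T_0)-E[f'(\Psi(B))L(B)]\big|\prec(\|f'\|+\|f''\|)/n.$$
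Replacing $(B,B')$ by $(-B,-B')$ preserves $\tau$ and reverses $\sigma$. Thus $L$ is odd while $\Psi$ is even, and the last expectation is zero. ∎

### A.4 A Cramér-type condition

For $\eta>0$ and an interval $J$, define the events
$$\mathcal E_{J,\pm}=\Big\{\min_J(\pm B)\ge\|B\|-\eta\sqrt{|J|\log n}\Big\}.$$

**Lemma 4.** *There is a finite family of intervals $J\subset[0,1]$, depending only on $\eta$, such that for large $n$ the union of the events $\mathcal E_{J,\pm}$ has probability at least $1-n^{-2}$.*

*Proof.* By (G2), with this probability $B=f+e$, where $\|e\|\le1$ and $|f|_{\rm CM}\le x:=2\sqrt{\log n}$. Let $s$ maximize $|f|$. By reflection suppose that $s\le1/2$.

Fix an integer $q\ge2$. For some $1\le i\le q$, the integral of $f'^2$ over $[s+q^{-i-1},s+q^{-i}]$ is at most $x^2/q$. The Cauchy–Schwarz inequality on this interval and on $[s,s+q^{-i-1}]$ shows that $|f-f(s)|\le2xq^{-(i+1)/2}$ on $[s,s+q^{-i}]$.

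This last interval contains a cell $J$ of the grid with mesh $q^{-i}/3$. For one of the signs,
$$\min_J(\pm B)\ge\|B\|-2-4\sqrt{3|J|\log n/q}.$$
Choose $q$ with $4\sqrt{3/q}\le\eta/2$, and take all cells of these $q$ grids. ∎

Given $J$ and an integer $r$, divide $J$ into $2r+1$ consecutive intervals of length $\ell$. Call the first one $I_0$. Call the second, fourth, …, $2r$th ones the *blocks* $I_1,\dots,I_r$. The blocks lie in $[\ell,1-\ell]$ and are separated by gaps of length $\ell$.

**Lemma 5.** *For $1\le j\le r$, let $J_j\subset I_j$ be an interval containing the middle third of $I_j$, and let*
$$\mu_j(b)=E[\sigma1\{\tau\in J_j\}\mid B=b].$$
*The law of $\mu(B)\in[-1,1]^r$, restricted to $\mathcal E_{J,\pm}$, has density at most $Cn^{C_0r^2\eta^2}$ for large $n$. Here $C_0$ is absolute and $C$ depends only on $r$ and $J$.*

*Proof.* By symmetry take the plus sign. Put $\nu=\eta\sqrt{|J|\log n}\ge1$. For $0\le j\le r$, let $\phi_j$ be the symmetric tent of height one on the middle third of $I_j$, so that $|\phi_j|_{\rm CM}^2=12/\ell$.

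Use (G1) to write $B=b_a:=B^\perp+\sum_{j=1}^ra_j\phi_j$, and fix $B^\perp$. We claim that, whenever $b_a$ and $b_{a'}$ belong to $\mathcal E_{J,+}$,
$$\sum_j|\mu_j(b_{a'})-\mu_j(b_a)|\ge\kappa\Delta,\qquad\Delta=\max_j|a'_j-a_j|,\quad\kappa=\tfrac14e^{-816\nu^2/\ell}.\tag{7}$$
On this set, $a\mapsto\mu(b_a)$ then has a Lipschitz inverse, which multiplies volumes by at most $C\kappa^{-r}$. Since $a$ has bounded density and $\nu^2/\ell=(2r+1)\eta^2\log n$, the lemma follows.

*Monotonicity.* Let $e_j=\operatorname{sgn}(a_j'-a_j)$. Define $f(\varsigma,s)=\varsigma e_j$ for $s\in J_j$, and $f=0$ elsewhere. The increment $g=b_{a'}-b_a$ is nonnegative where $f=1$, zero where $f=0$, and nonpositive where $f=-1$.

Let $u$ and $u'$ be the maximizers of $z=b_a+B'$ and of $z+g$. If $u'\ne u$, then $g(u')>g(u)$, which rules out $f(u')<f(u)$. Hence
$$\sum_je_j(\mu_j(b_{a'})-\mu_j(b_a))=E[f(u')-f(u)]\ge P(f(u)=0,\ f(u')=1).\tag{8}$$

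*A lower bound for (8).* Interchanging $a$ and $a'$ if necessary, suppose that $a'_j-a_j=\Delta$ for some $j$. Both paths oscillate by at most $\nu$ on $J$ and agree at its left endpoint, so $\Delta\le2\nu$.

Write $B'=B''+Z\phi_0$ as in (G1). By (G3), the event $\|B''-6\nu\phi_j\|\le\nu$ has probability at least $\frac12e^{-216\nu^2/\ell}$. Fix such a $B''$ and put $\beta=\|b_a\|$.

The maximum $y$ of $|z|$ over the closure of $[0,1]\setminus I_0$ does not depend on $Z$, and lies in $[\beta+4\nu,\beta+7\nu]$. On that set,
$$-\beta-\nu\le z\le\beta+\nu+6\nu\phi_j.$$
So $y=z(s_1)$ at a point with $\phi_j(s_1)\ge1/2$.

The function $Y(Z)=\max_{I_0}|z|$ is 1-Lipschitz, with $Y(0)\le\beta+\nu$ and $Y(10\nu)\ge\beta+8\nu$. Therefore the set of $Z\in[0,10\nu]$ with
$$y<Y(Z)<y+\Delta/2$$
has length at least $\Delta/2$. The density of $Z$ is at least $e^{-600\nu^2/\ell}$ there.

For such $Z$, the maximum of $|z|$ is attained in $I_0$, so $f(u)=0$. Also $\|z+g\|\ge y+\Delta/2>\|z\|$, so $g(u')>0$ and $f(u')=1$. With (8), this proves (7). ∎

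### A.5 Decay of the characteristic function

**Theorem 4.** *For $0<\gamma<1/8$, we have $|Ee^{itT}|\le C_\gamma n^{-2}$ whenever $n^{4\gamma}\le|t|\le n^{1-4\gamma}$.*

*Proof.* Let $r=\lceil6/\gamma\rceil$, and choose $\eta$ with $C_0r^2\eta^2\le1$. Use Lemma 1 with
$$k=\lceil n^\gamma\max(1,n/t^2)\rceil,\qquad\text{and put }\delta=\sqrt{k/n}.$$
Considering $|t|\ge\sqrt n$ and $|t|\le\sqrt n$ separately gives
$$|t|\delta^2\le2n^{-3\gamma},\qquad|t|\min(k\delta/\sqrt n,\ \delta^{3/2})\le Cn^{-5\gamma/4}.\tag{9}$$
By Lemma 4, it suffices to bound $E[1_{\mathcal E}e^{itT}]$ for a $B$-measurable event $\mathcal E$ contained in one $\mathcal E_{J,\pm}$. Use the blocks of this $J$.

Let $\mathcal K_j=\{i\le k:U_i\in I_j\}$ and $\omega_j=(U_i)_{i\in\mathcal K_j}$. Let $\mathcal F$ be generated by $B$, the sets $\mathcal K_j$, and all observations outside $\omega_1,\dots,\omega_r$. Given $\mathcal F$, the $\omega_j$ are independent uniform samples from the blocks. Draw conditionally independent copies $\tilde\omega_j=(\tilde U_i)_{i\in\mathcal K_j}$, and add them to $\mathcal D$.

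For $A\subset\{1,\dots,r\}$, compute $\xi^A$ and $T(A)$ from the data that use $\omega_j$ for $j\in A$ and $\tilde\omega_j$ otherwise, always with the same weights. By parts 1 and 4 of Lemma 1, $\|\xi^A-\zeta\circ H\|\prec\delta$. Moreover $\xi^A=\xi^\emptyset+\sum_{j\in A}h_j\circ H$, where
$$h_j(s)=\sqrt N(1-V_1)\sum_{i\in\mathcal K_j}p_i\big(1\{U_i\le s\}-1\{\tilde U_i\le s\}\big)$$
vanishes outside $I_j$. Define
$$D_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}T(A'),\qquad\text{so that }T=\sum_AD_A.$$
Given $(\mathcal F,\tilde\omega)$, the variable $D_A$ depends only on $(\omega_j)_{j\in A}$.

Let $\delta'=n^\epsilon\delta$ with $0<\epsilon\le\gamma/8$. Outside a negligible event, $\|\xi^A-\zeta\circ H\|\le\delta'/8$ for all $A$, and hence $\|h_j\|\le\delta'/4$.

*Step 1: interactions between blocks.* Let $A\neq\emptyset$ and $m_j=\sup_{I_j}|\zeta|$. If $m_j<\|\zeta\|-\delta'$ for some $j\in A$, then block $j$ affects none of the norms $\|\xi^{A'}\|$, and the alternating sum of the $W_N(\|\xi^{A'}\|)$ vanishes. Otherwise this sum is at most $C\delta'$ in absolute value, and the $m_j$, $j\in A$, lie within $\delta'$ of one another.

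Apply (G1) to $B'$ with trapezoids that equal one on $I_j$ and vanish at distance $\ell/2$ from it. Given $\mathcal D$ and the orthogonal part of $B'$, we have $m_j=c_j+|c_j'+a_j|$ for constants $c_j,c_j'$. These variables are independent with bounded densities. The second case thus has conditional probability at most $C\delta'^{\,|A|-1}$.

Since $\epsilon$ is arbitrary, $D_A\prec\delta^{|A|}$. By (9), $|t|\delta^{|A|}\le Cn^{-3\gamma|A|/2}$ for $|A|\ge2$. So, outside a negligible event,
$$|e^{itD_A}-1|\le n^{-\gamma|A|}\qquad(|A|\ge2).\tag{10}$$

*Step 2: linearization within a block.* Let $M(s)=E[\sigma1\{\tau\ge s\}\mid B]$. Part 3 of Lemma 1 gives
$$E^*h_j(u^*)=\frac{\sqrt N}{n+K_1}\sum_{i\in\mathcal K_j}\big(M(U_i)-M(\tilde U_i)\big).$$
By (2) and (5),
$$|D_{\{j\}}-E^*h_j(u^*)|\le\mathcal R_j+\mathcal R'_j,\qquad\mathcal R_j=E^*\sup_{u\in\mathcal N_{\delta'}}|h_j(u)-h_j(u^*)|,\quad\mathcal R_j'\prec\delta/\sqrt n\le\delta^2.$$
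Given $\mathcal F$, the variable $\mathcal R_j$ depends only on $(\omega_j,\tilde\omega_j)$.

Let $R$ be the $\rho$-diameter of $\mathcal N_{\delta'}$. If $h_j(u)\ne h_j(u^*)$, one of the two times lies in $[\ell,1-\ell]$. By (4), the supremum defining $\mathcal R_j$ is therefore at most
$$\operatorname*{osc}_{|s-\tau|\le R^2/\ell}h_j(s)+2\|h_j\|1\{R^2\ge\ell/2\}.$$
Given $\mathcal F$, the process $h_j$ is independent of $B'$. Its expected oscillation over an interval of length $x$ is at most $Ckx/\sqrt n$, by summing its jumps, and at most $C\delta\sqrt x$, by (1). Lemma 2 gives $E[R^2\mid\mathcal F]\le C\delta'\log n$. Together with (9), these bounds yield
$$|t|\,E[\mathcal R_j\mid\mathcal F]\le C|t|n^{2\epsilon}\big\{\min(k\delta/\sqrt n,\delta^{3/2})+\delta^2\big\}\le Cn^{-\gamma}.\tag{11}$$

Put
$$\lambda=\frac{t\sqrt N}{n+K_1},\qquad\varphi_j=\frac1\ell\int_{I_j}e^{i\lambda M(s)}ds,\qquad g_j=\big|E[e^{itD_{\{j\}}}\mid\mathcal F,\tilde\omega]\big|\le1.$$
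Since $k\ge n^\gamma$, outside a negligible event we have $|\mathcal K_j|\ge k\ell/2$ and
$$g_j\le|\varphi_j|^{k\ell/2}+|t|E[\mathcal R_j\mid\mathcal F,\tilde\omega]+n^{-\gamma}.$$
The middle terms are independent over $j$ given $\mathcal F$. By (11), for every $S\subset\{1,\dots,r\}$,
$$E\Big[1_{\mathcal E}\prod_{j\in S}g_j\Big]\le E\Big[1_{\mathcal E}\prod_{j\in S}\big(|\varphi_j|^{k\ell/2}+Cn^{-\gamma}\big)\Big]+Cn^{-r}.\tag{12}$$

*Step 3: the gain from each block.* Let $\operatorname{av}$ denote the average over $x$ in the left third and $y$ in the right third of $I_j$. Then
$$1-|\varphi_j|^2\ge\tfrac29\operatorname{av}\big[1-\cos\lambda(M(x)-M(y))\big].$$
Using $|\varphi|^2\le e^{-(1-|\varphi|^2)}$ and Jensen's inequality,
$$|\varphi_j|^{k\ell/2}\le\operatorname{av}\exp\Big\{-\frac{k\ell}{18}\big[1-\cos\lambda(M(x)-M(y))\big]\Big\}.$$
The difference $M(x)-M(y)$ is $\mu_j(B)$ for $J_j=[x,y)$. By Lemma 5, for any fixed endpoints, these differences have joint density at most $Cn$ on $\mathcal E$. Integrating over each period gives
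$$\int_{-1}^1e^{-k\ell(1-\cos\lambda v)/18}dv\le\frac C{\sqrt k\,\min(1,|\lambda|)}\le Cn^{-\gamma/2}.$$
By Fubini's theorem, (12) becomes
$$E\Big[1_{\mathcal E}\prod_{j\in S}g_j\Big]\le Cn^{1-\gamma|S|/2}.\tag{13}$$

*Step 4: expansion.* Write
$$e^{itT}=e^{itD_\emptyset}\prod_{j=1}^re^{itD_{\{j\}}}\prod_{|A|\ge2}\big(1+(e^{itD_A}-1)\big),$$
and expand the last product. Each term corresponds to a family of sets $A$. Let $S$ be the set of blocks that belong to none of them.

Given $(\mathcal F,\tilde\omega)$, the factors $e^{itD_{\{j\}}}$, $j\in S$, are independent of one another and of all remaining factors. By (10), the remaining factors have product at most $n^{-\gamma(r-|S|)}$ in modulus, outside a negligible event. By (13), the term contributes at most
$$Cn^{1-\gamma|S|/2-\gamma(r-|S|)}+Cn^{-2}\le Cn^{1-\gamma r/2}+Cn^{-2}\le 2Cn^{-2}.$$
The number of terms depends only on $r$. ∎

### A.6 Proofs of the main results

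*Proof of Theorem 1.* We use Esseen's inequality (Petrov, 1975, Chapter V). If $F$ is a distribution function and $\tilde F$ is differentiable, of bounded variation, with limits $0$ and $1$, then their Fourier–Stieltjes transforms $\psi,\tilde\psi$ satisfy
$$\|F-\tilde F\|\le C\int_{-L}^L\frac{|\psi(t)-\tilde\psi(t)|}{|t|}dt+\frac{C\|\tilde F'\|}L.$$

Let $\chi$ be a real Schwartz function whose Fourier transform $\hat\chi$ equals one on $[-1,1]$. Set
$$f_c(x)=\int_{-\infty}^{n^{4\gamma}(c-x)}\chi(v)\,dv,\qquad\tilde F(c)=Ef_c(T).$$
Then $\|\tilde F'\|\le Cn^{4\gamma}$ and $\tilde\psi(t)=\hat\chi(n^{-4\gamma}t)Ee^{itT}$. Theorem 4, with $L=n^{1-4\gamma}$, gives
$$\sup_c|P(T\le c)-Ef_c(T)|\le Cn^{-1+8\gamma}.$$
The same holds for $T_0$. Since $\tilde F$ is continuous, this proves (b). Since $\|f_c'\|+\|f_c''\|\le Cn^{8\gamma}$, Lemma 3 proves (a) on taking $\gamma$ small.

For (c), write $X_i=H^{-1}(U_i)$ and put $\bar X_i=X_i+U_i$. Define $\bar Y_j$ likewise. These variables have a common continuous distribution, because $u\mapsto H^{-1}(u)+u$ is strictly increasing. With $\iota(x)=x+H(x)$, we have $\bar X_i\le\iota(x)$ if and only if $X_i\le x$.

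Transport both priors by the strictly increasing map $\iota$, and use the same weights. The new posterior distribution functions at $\iota(x)$ equal the old ones at $x$. The new index is thus at least the old one, and (a) applies to the new one. ∎

*Proof of Theorem 2.* Write $G=G_1=G_2$. For $\theta\in\{\frac14,\frac12,\frac34\}$, choose $x_\theta<x'_\theta$ with $G(x_\theta)=\theta$ and $G(x_\theta')\le\theta+n^{-2}$. Let $H_\theta$ be uniform on $[x_\theta,x_\theta']$. Construct the corresponding indices $T^\theta$ from the same variables, using Lemma 1 with $k=0$. For any quantity indexed by $\theta$, write $\nabla^2v=v^{1/4}-2v^{1/2}+v^{3/4}$.

*Reduction to a scalar shift.* Let $l=\lceil n^{7/8}\rceil$ and $\mathcal M=[U_{(l)},U_{(n-l+1)})$. For a function $z$, let $\operatorname{mid}z$ and $\operatorname{rad}z$ be the midpoint and half-length of $[\inf_{\mathcal M}z,\sup_{\mathcal M}z]$. Put
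$$Y=\sqrt N[(1-V_1)F_1-(1-V_2)F_2],\qquad b^\theta=\sqrt N[V_1Q_1(x_\theta)-V_2Q_2(x_\theta)].$$

Outside a negligible event, $\mathcal M\supset[n^{-1/9},1-n^{-1/9}]$. By (G4) and Lemma 1, the supremum of $|\xi|$ can then be restricted to $H_\theta(x)\in\mathcal M$, again outside a negligible event. Since $E[Q_i(x'_\theta)-Q_i(x_\theta)]\le n^{-2}$,
$$T^\theta=E^*\big[\operatorname{rad}Y+|\operatorname{mid}Y+b^\theta|\big]+O_{L^1}(n^{-2}).$$

*The second difference.* Let $\Sigma$ be the total $p$-weight of the $l$ smallest and $l$ largest observations, and let $\Theta$ be the fraction carried by the smallest ones. Given $\mathcal D$, the variable $\Theta\sim\mathrm{Beta}(l,l)$ is independent of $\Sigma$ and of the other observations' weights. It enters $\operatorname{mid}Y$ only through the additive term $\sqrt N(1-V_1)\Sigma\Theta$.

The $\mathrm{Beta}(l,l)$ density is $Cl$-Lipschitz, and $E\Sigma^{-2}\le Cn^2/l^2$. Discard the negligible event $V_1>1/2$. Given $\mathcal D$ and $V=(V_1,V_2)$, the variable $\operatorname{mid}Y$ then has a density $q_V$ that is $Cn^{1/8}$-Lipschitz. Its conditional mean after a shift $b$ satisfies
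$$E\big[|\operatorname{mid}Y+b|\mid\mathcal D,V\big]=(\text{affine in }b)+q_V(0)b^2+O(n^{1/8}|b|^3).$$

The first two moments of $Q_i(x_\theta)$ are $\theta$ and $\theta(K_i\theta+1)/(K_i+1)$. It follows that
$$\nabla^2T=\tfrac18E^*[q_V(0)\Gamma]+O_{L^1}(n^{-11/8}),\qquad\Gamma=N\Big[\frac{K_1V_1^2}{K_1+1}+\frac{K_2V_2^2}{K_2+1}-2V_1V_2\Big].$$
Here $\Gamma\prec1/n$, and the beta moments give
$$E\Gamma=N(K_1/n-K_2/m)^2+O(n^{-2})\ge a^2/(3n).$$

Let $\kappa$ be the triangular density on $[-s,s]$ with $s=n^{-1/5}$, and let $\bar q=E^*\kappa(\operatorname{mid}\zeta)\ge0$. We have $\|Y-\zeta\|\prec n^{-1/2}$, and $V$ is independent of $(\mathcal D,B')$. The Lipschitz bounds for $q_V$ and $\kappa$ therefore give
$$q_V(0)-\bar q\prec sn^{1/8}+s^{-2}n^{-1/2}\le2n^{-3/40}.$$
Thus
$$\nabla^2T=\tfrac18\,\bar q\,E\Gamma+o_{L^1}(1/n).\tag{14}$$

*Positivity.* Suppose that $\|B\|\le1$ and $1/2\in\mathcal M$, and let $\phi$ be the symmetric unit tent on $[0,1]$. Then $\operatorname{mid}\zeta$ is positive if $\|B'-5\phi\|\le1$, and negative if $\|B'+5\phi\|\le1$. Each sign thus has conditional probability bounded below.

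Since $\operatorname{mid}$ is 1-Lipschitz, (G2) gives $P(0<\operatorname{mid}\zeta\le s/2\mid\mathcal D)\ge cs$. Hence $\bar q\ge c/2$ on an event of probability at least $1/3$. On that event $\Psi(B)\le2$, so by (3), $T^{1/2}\le3$ outside a negligible set.

*Conclusion.* Choose a smooth $f$ such that $f'$ has compact support, $0\le f'\le1$, and $f'=1$ on $[0,3]$. We can make $\|f''\|$ as small as we wish. Since
$$|T^\theta-T_0|\le\sqrt N\,E(V_1+V_2)\le2K/\sqrt n,$$
Taylor's formula and (14) give
$$E\nabla^2f(T)\ge E[f'(T^{1/2})\nabla^2T]-\frac{16K^2\|f''\|}n\ge\frac{c'a^2-16K^2\|f''\|-o(1)}n,$$
where $c'>0$ does not depend on $f$. Fix $f$ with $16K^2\|f''\|\le c'a^2/2$. Then $|Ef(T^\theta)-Ef(T^{1/2})|\ge c'a^2/(8n)$ for some $\theta$. This difference is at most $\int|f'|$ times the Kolmogorov distance between the two laws, which proves the theorem. ∎

*Proof of Theorem 3.* The limit follows from (3). The statistic $Z^{n,m}$ differs from the Kolmogorov–Smirnov statistic by at most $2K/n$, so $\sqrt Nz_{n,m}\to k_\alpha$. The portmanteau theorem gives the first inequality.

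Let $b\ne0$ be continuous and vanish at $0$ and $1$, and let $s$ maximize $|b|$. Then
$$\Psi(b)\ge E|b(s)+B'(s)|>\|b\|.$$
Slightly shrinking a function of norm $k_\alpha$ shows that the open set $\{b:\|b\|<k_\alpha<\Psi(b)\}$ is nonempty. The bridge has full support, so $P(\Psi(B)>k_\alpha)>P(\|B\|\ge k_\alpha)=\alpha$.

Finally, $\Psi$ is convex and even, so $\Psi\ge\Psi(0)>0.86$. On the other hand, $P(\|B\|>0.86)\le2e^{-2(0.86)^2}<1/2$. Hence $\Psi>k_\alpha$ everywhere when $\alpha\ge1/2$. ∎

*Proof of Corollary 1.* By Theorem 1(b),
$$1-\alpha\le\Lambda_{n,m}(c_\alpha)\le1-\alpha+Cn^{-1+\epsilon}.$$
Parts (a) and (c) then give the statements about the level.

By (3) and Markov's inequality, $c_\alpha\le C_\alpha/\sqrt n$. Assumption 2 implies that $W(t)\ge c_1t$ on $[0,1]$ for some $c_1>0$. By Jensen's inequality,
$$\mathrm{WIKS}\ge c_1\big(\|\mathbb F_X-\mathbb F_Y\|-2K/n\big),$$
where $\mathbb F_X,\mathbb F_Y$ are the empirical distribution functions. If the test accepts, one of them is therefore at distance at least $(\Delta-C'/\sqrt n)/2$ from its population. The inequality $P(\|\mathbb F_X-E\mathbb F_X\|\ge x)\le2e^{-2nx^2}$ (Massart, 1990), and its analogue for the second sample, give the stated bound. ∎
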